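# The Exact Price of Separable Recourse in Robust Network Lot-sizing under Distribution Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Distributionally Robust Optimization (DRO) and Robust Satisficing (RS) under distribution shifts concern exact optimizers. In network lot-sizing, however, both models are commonly solved with the second stage restricted to decision rules. We determine how much robustness this restriction destroys. The usual lifted affine rules can lose a factor proportional to the number of stores, and this order is tight. Rules that are additively separable in the demands give a linear program of the same order of size, and their loss does not grow with the network. For RS, we find in closed form the entire Pareto frontier between inflating the reference value and inflating the fragility. With symmetric transportation costs, a 19% larger reference value keeps the fragility within a factor 3.5911… of the exact one, and no constant inflation guarantees a smaller factor. The same number is the exact worst-case approximation ratio for DRO. The results extend to asymmetric costs and yield target-environment bounds for the computed decisions.

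**1. Research Problem** Li et al. [2025, 2026] bound the excess loss of DRO and RS in a shifted target environment and illustrate their theory on network lot-sizing. Stock $x$ is placed at $N$ stores before the demand $z$ is seen. Shortages are then met by transshipments $y$ and emergency orders $w$. The loss is $f(x,z)=c^\top x+Q(z-x)$, where

$$
Q(b)=\min_{y,w\ge0}\Big\{\sum_{i\ne j}d_{ij}y_{ij}+l^\top w:\ w_i+\sum_jy_{ji}-\sum_jy_{ij}\ge b_i\ \ \forall i\Big\}.\tag{1}
$$

Their theorems concern exact DRO and RS. Their computations [Li et al., 2025, Appendix D.2] follow Long et al. [2023] and make $(y,w)$ affine in the demand and in one auxiliary distance variable. We ask how much of the trade-off between reference value and fragility survives such a restriction.

Existing guarantees for decision rules do not settle this question. In two-stage robust optimization, the known general factors grow with the dimension: as its square root [Bertsimas and Goyal, 2012], or nearly logarithmically for covering problems with budgeted uncertainty [El Housni and Goyal, 2021]. In the distributional setting, Bertsimas et al. [2022] prove asymptotic optimality of sample-wise affine rules as a type-$\infty$ radius vanishes, which excludes a fixed shift. Georghiou et al. [2025] give structural conditions under which affine rules are exact. Closest to our problem, Long et al. [2024] use supermodularity to solve a class of models that includes network lot-sizing, and study when segregated affine rules are optimal. To our knowledge, no approximation factor independent of $N$ was known for decision rules in Wasserstein lot-sizing on general networks.

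We prove such a guarantee and determine its best possible constants.

**2. Key Methodology and Assumptions** Let $\hat P_n$ be the empirical distribution of $n$ samples from the source $P^*$, and let $L=\max_il_i$. The function $Q$ is nonnegative, convex, nondecreasing and $L$-Lipschitz in $\|\cdot\|_1$. Li et al. [2025] leave the support and the ground norm of the application implicit. We fix them as follows.

**Assumption 1** (Network). *We assume:*

- *(a) **Boxes.** Stocks lie in $\mathcal X=\prod_i[0,\bar x_i]$ and demands in $\mathcal Z=\prod_i[0,\bar z_i]$.*
- *(b) **Shift metric.** $d_W$ is the type-1 Wasserstein distance for $\|\cdot\|_1$.*
- *(c) **Costs.** $c,d,l\ge0$, and $d_{ji}\le\kappa d_{ij}$ for all $i\ne j$, where $\kappa\ge1$.*

Symmetric costs correspond to $\kappa=1$. No triangle inequality is required.

For a sample point $\hat z$ and $k\ge0$, we compare three quantities.

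- **Exact recourse.** $\phi^{\rm ex}(x,k,\hat z)=\max_{z\in\mathcal Z}\{Q(z-x)-k\|z-\hat z\|_1\}$.
- **Lifted affine recourse.** $\phi^{\rm aff}(x,k,\hat z)$ is the least $v$ for which some $(y,w)$, affine in $(z,u)$, is feasible in (1) for $b=z-x$ and costs at most $v+ku$ whenever $z\in\mathcal Z$ and $u\ge\|z-\hat z\|_1$. This is the class used by Li et al. [2025].
- **Separable recourse.** $\phi^{\rm sep}(x,k,\hat z)$ is the infimum of the $v$ for which some $(y,w)$, a sum of arbitrary functions of the individual $z_i$, is feasible and costs at most $v+k\|z-\hat z\|_1$ on $\mathcal Z$.

For $\star\in\{\rm ex,aff,sep\}$, put $H^\star(x,k)=c^\top x+\mathbb E_{\hat P_n}[\phi^\star(x,k,\hat z)]$. The DRO value and the RS fragility are

$$
V^\star(r)=\min_{x\in\mathcal X,\,k\ge0}\{kr+H^\star(x,k)\},\qquad
k^\star_\tau=\min\{k\ge0:\ H^\star(x,k)\le\tau\text{ for some }x\in\mathcal X\},\tag{2}
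$$

with $\min\emptyset=\infty$. Wasserstein duality [Gao and Kleywegt, 2023] states that, for every distribution $P_0$ on $\mathcal Z$,

$$
\sup_{d_W(P,P_0)\le r}\mathbb E_P[f(x,z)]=\min_{k\ge0}\big\{kr+c^\top x+\mathbb E_{P_0}[\phi^{\rm ex}(x,k,\hat z)]\big\}.\tag{3}
$$

Thus $\star={\rm ex}$ gives the usual DRO and RS models, and $V^{\rm ex}(0)$ is the minimal empirical loss. The other two choices are conservative, since $\phi^{\rm ex}\le\min\{\phi^{\rm aff},\phi^{\rm sep}\}$.

Our upper bounds group the stores into batches of randomly growing cost. Randomized geometric growth and the number $3.59$ are familiar from linear search [Beck and Newman, 1970] and minimum latency [Goemans and Kleinberg, 1998]. For online bidding, Chrobak et al. [2008] prove a matching lower bound by duality, and Degryse et al. [2026] study a different two-parameter frontier. The new ingredients here are a reduction from recourse rules to batching, an optimal schedule that is not purely geometric, and a dual certificate against every separable rule.

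**3. Approximation Bounds** We begin with the lifted affine baseline.

**Proposition 1** (Lifted affine recourse, lower bound). *For every $N$, $\alpha\ge1$ and $B<N/2$, there is a symmetric instance with $N$ stores and $L=1$, and there are $\tau,r>0$, such that*

$$
k^{\rm ex}_\tau\le1,\qquad k^{\rm aff}_{\alpha\tau}\ge B,\qquad c^\top\hat x\ge B\,V^{\rm ex}(r)>0
$$

*for every lifted affine DRO solution $\hat x$ at radius $r$, provided $B>0$.*

The inequality $k_\tau\le L$ of Li et al. [2024], which underlies the comparison of RS with empirical risk minimization, can therefore fail for the computed fragility by a factor of order $N$. In DRO the decision itself suffers, because the ordering cost is paid under every target. Appendix B.1 shows that the order $N$ is tight.

Separable rules are about as easy to optimize. The best one is a segregated rule in the sense of Chen et al. [2008], with its kink at the sample.

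**Lemma 1.** *The infimum defining $\phi^{\rm sep}$ is attained by a rule that is affine in $((z_i-\hat z_i)_+)_{i\le N}$. Both separable models in (2) are linear programs with $O(nN^3)$ variables and constraints. Moreover, $\phi^{\rm sep}=\phi^{\rm ex}=Q(\hat z-x)$ for $k\ge L$, so $k^{\rm sep}_\tau\le L$ whenever $\tau\ge V^{\rm ex}(0)$.*

Define

$$
\gamma=\min_{t>1}\frac{t+\kappa}{\ln t}.
$$

For $\beta\ge\gamma$, let $\lambda$ be the smallest positive root of $\beta\lambda=e^\lambda+\kappa$, and set

$$
A(\beta)=\beta-\frac{(1+\kappa)(\beta+1/\lambda)}{1+(1+\kappa)e^{1/\beta}}.\tag{4}
$$

We will see that $1<A(\beta)<\beta$.

**Theorem 1** (Exact frontier for RS). *Fix $\kappa\ge1$ and $\alpha,\beta>0$. The following are equivalent.*

- *(i) $\beta\ge\gamma$ and $\alpha\ge A(\beta)$.*
- *(ii) On every instance satisfying Assumption 1, $\phi^{\rm sep}(x,\beta k,\hat z)\le\alpha\,\phi^{\rm ex}(x,k,\hat z)$ for all $x,k,\hat z$.*
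- *(iii) On every such instance, for every sample and every $\tau\ge V^{\rm ex}(0)$,*

$$
k^{\rm sep}_{\alpha\tau}\le\beta\,k^{\rm ex}_\tau .
$$

For symmetric costs, the frontier takes the following values, with $A$ rounded up.

| Fragility factor $\beta$ | $<\gamma$ | $\gamma=3.5911\ldots$ | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Reference factor $A(\beta)$ | impossible | 1.190 | 1.070 | 1.030 | 1.005 |

As $\beta\to\infty$, we have $A(\beta)=1+(1+\kappa)/(6\beta^2)+O(\beta^{-3})$. For $\kappa=1$, a small relative slack $\eta$ in the reference value therefore costs a worst-case fragility factor asymptotic to $(3\eta)^{-1/2}$. Without slack, no finite factor holds on all instances.

**Theorem 2** (Exact ratio for DRO). *Under Assumption 1, for all $r\ge0$ and $\beta\ge\gamma$,*

$$
V^{\rm sep}(r)\le A(\beta)\underbrace{V^{\rm ex}(0)}_{\text{Empirical loss}}+\ \beta\underbrace{\big[V^{\rm ex}(r)-V^{\rm ex}(0)\big]}_{\text{Robustness premium}}.\tag{5}
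$$

*In particular, $V^{\rm sep}(r)\le\gamma V^{\rm ex}(r)$. For every $B<\gamma$, there are an instance and a radius at which every separable DRO solution satisfies $c^\top\hat x>B\,V^{\rm ex}(r)$.*

Thus $\gamma$ is the exact worst-case ratio for both the optimal value and the true robust cost of the resulting decision.

**4. Generalization Error Bounds** Let $J^*$ and $\tilde J$ be the minimal risks under the source $P^*$ and a target $\tilde P$, and let $x^*$ attain $J^*$. As in Li et al. [2025], write

$$
\mathcal R_{\tilde P}(x)=\mathbb E_{\tilde P}[f(x,z)]-\tilde J,\qquad
\Lambda_r=\sup_{d_W(P,P^*)\le r}\mathbb E_P[f(x^*,z)]-J^*,\qquad
\tau_\epsilon=V^{\rm ex}(0)+\epsilon .
$$

Sampling enters only through

$$
\Delta_n=\sup_{x\in\mathcal X,\,0\le k\le L}\big|(\mathbb E_{P^*}-\mathbb E_{\hat P_n})\phi^{\rm ex}(x,k,\cdot)\big|.
$$

Li et al. [2025, Appendix A.3], following Lee and Raginsky [2018], bound this quantity at order $n^{-1/2}$.

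**Corollary 1.** *Let $\beta\ge\gamma$, $A=A(\beta)$ and $r,\epsilon\ge0$. Let $\hat x_{DRO}$ solve separable DRO at radius $r$, and let $\hat x_{RS}$ solve separable RS at reference value $A\tau_\epsilon$. Under Assumption 1, for every sample and every $\tilde P$,*

$$
\mathcal R_{\tilde P}(\hat x_{DRO})\le[J^*-\tilde J]+\underbrace{L\,(d_W(P^*,\tilde P)-r)_+}_{\text{Shift term}}+\beta\Lambda_r+\underbrace{(A-1)J^*}_{\text{Recourse term}}+(A+1)\Delta_n,
$$

$$
\mathcal R_{\tilde P}(\hat x_{RS})\le[J^*-\tilde J]+\underbrace{\min\{L,\beta k^{\rm ex}_{\tau_\epsilon}\}\,d_W(P^*,\tilde P)}_{\text{Shift term}}+A\epsilon+\underbrace{(A-1)J^*}_{\text{Recourse term}}+(A+1)\Delta_n .
$$

Both robustness mechanisms of the exact models persist, and the $O(nN^3)$ fitted rule coefficients add no complexity term.

**5. Comparison of the Two Rule Classes** For symmetric costs, the results are as follows.

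| | Lifted affine | Separable |
|---|---|---|
| Rule coefficients per sample | $O(N^3)$ | $O(N^3)$ |
| Worst-case DRO ratio | between $N/2$ and $\gamma N$ | at most $\gamma$, tight as $N\to\infty$ |
| Computed fragility at most $L$ | can fail | always |

These bounds favor using the $N$ positive deviations from the sample in place of a single distance variable. They are worst-case statements, and our examples approach $\gamma$ only logarithmically in $N$. They measure the cost of using one compact linear program with an explicit recourse rule, and make no claim that the exact models are computationally hard.

## A Proofs of Main Results

Throughout, $\theta=1+\kappa$, and $\mathbf e$ with a subscript denotes a unit coordinate vector.

### A.1 Proof of Proposition 1

*Proof.* Fix $\eta\in(0,1)$. Take $d_{ij}=l_i=1$, $\bar x_i=\bar z_i=1+\eta$, $c_i=\eta(1-\eta)/2$, and the single sample $\hat z=\eta\mathbf 1$. Set $\tau=c^\top\hat z\le N\eta^2/2$ and $r=\eta$. Here $Q(b)=\sum_i(b_i)_+$, so $V^{\rm ex}(0)=\tau>0$. The choice $(x,k)=(\hat z,1)$ gives $k^{\rm ex}_\tau\le1$ and $V^{\rm ex}(r)\le\eta+\tau$.

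The cost of a lifted affine rule is $\sum_iq_i(z,u)$, where $q_i=w_i+\sum_jy_{ji}$ is affine and at least $(z_i-x_i)_+$. The point $(\hat z,\eta)$ is the convex combination of

$$
(\hat z+\mathbf e_i,1),\qquad(\hat z-\eta\mathbf e_i,\eta),\qquad(\hat z,0)
$$

with weights $\eta/2$, $1/2$ and $(1-\eta)/2$. Hence $q_i(\hat z,\eta)\ge\frac\eta2(1+\eta-x_i)$, and

$$
\phi^{\rm aff}(x,k,\hat z)+k\eta\ge\frac\eta2\sum_i(1+\eta-x_i).\tag{6}
$$

If $H^{\rm aff}(x,k)\le\alpha\tau$, then $\sum_ix_i\le\alpha N\eta$ and $\phi^{\rm aff}\le\alpha N\eta^2/2$. By (6), $k\ge N/2-\alpha N\eta$.

Also by (6), the DRO objective is at least $c^\top x+\frac\eta2\sum_i(1+\eta-x_i)$. This bound is strictly decreasing in each $x_i$ and is attained at $(x,k)=(\bar x,0)$. Thus $\hat x=\bar x$, and

$$
\frac{c^\top\hat x}{V^{\rm ex}(r)}\ge\frac{N(1-\eta^2)}{2+N\eta}.
$$

Taking $\eta$ small proves the claims. ∎

### A.2 Proof of Lemma 1

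*Proof.* Add a root node $0$. Besides the transshipment arcs $(i,j)$, introduce emergency arcs $(0,i)$ of cost $l_i$ and disposal arcs $(i,0)$ of cost zero. A *flow for $b$* is a nonnegative arc vector with net inflow $b_i$ at each store $i$. Write $C_e$ for the cost of arc $e$, and $C(g)=\sum_eC_eg_e$ for any signed arc vector $g$. The disposal arcs carry the slacks in (1), so $Q(b)$ is the least cost of a flow for $b$.

Put $b=\hat z-x$ and $a=\bar z-\hat z$. Let $\mathcal G$ be the set of affine maps $g(\xi)=g^0+\sum_i\xi_ig^i$ such that $g(\xi)$ is a flow for $b+\sum_i\xi_ia_i\mathbf e_i$ for every $\xi\in[0,1]^N$. We claim that

$$
\phi^{\rm sep}(x,k,\hat z)=\min_{g\in\mathcal G}\ \max_{p\in[0,1]^N}\{C(g(p))-k\,a^\top p\}.\tag{7}
$$

Given a separable rule, restrict it to the points $z_i=\hat z_i+a_i\xi_i$ with $\xi\in\{0,1\}^N$. There it agrees with an affine function of $\xi$. The feasibility and cost constraints are affine in $\xi$, so they extend to the cube. Conversely, given $g\in\mathcal G$, use $\xi_i=(z_i-\hat z_i)_+/a_i$, with $\xi_i=0$ if $a_i=0$. This rule meets the demand $z$, and $a^\top\xi\le\|z-\hat z\|_1$. This proves (7).

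Membership in $\mathcal G$ means that $g^0$ has net inflow $b$, each $g^i$ has net inflow $a_i\mathbf e_i$, and $g^0_e\ge\sum_i(g^i_e)_-$ for every arc. The inner maximum equals $C(g^0)+\sum_i(C(g^i)-ka_i)_+$. These conditions have a linear description of size $O(N^3)$, jointly in $(g,x,k)$. In particular, the minimum is attained.

For $k\ge L$, use an optimal flow at $\hat z$ and cover every increase by an emergency order. This gives $\phi^{\rm sep}\le Q(\hat z-x)\le\phi^{\rm ex}$. ∎

### A.3 Proof of Theorem 1: Sufficiency

*Proof.* Fix $\beta\ge\gamma$, write $A=A(\beta)$, and keep the notation of A.2.

**Augmenting an optimal flow.** Let $\hat g$ be optimal for some $b'$, and let $b''\ge b'$. Take an optimal flow for $b''$ and subtract $\hat g$. By flow decomposition, the difference is a nonnegative combination of cycles and of simple paths from the root to stores. Arcs may be traversed backward, and every component agrees in sign with the difference on every arc.

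Adding the cycles to $\hat g$ gives a flow for $b'$, so their total cost is nonnegative and they can be deleted. We obtain an optimal flow for $b''$ of the form

$$
\hat g'=\hat g+\sum_i\chi^i,
$$

where $\chi^i$ collects the paths ending at $i$. It has net inflow $(b_i''-b_i')\mathbf e_i$, and it has three further properties.

1. On each arc, all the $\chi^i$ have the same weak sign.
2. $C(\chi^i)\ge0$, because $\hat g+\chi^i$ is a flow for a vector at least $b'$ and $Q$ is nondecreasing.
3. $\chi^i$ is nonnegative on emergency arcs and nonpositive on disposal arcs, because a simple path from the root meets the root only in its first arc.

Let $\bar\chi^i$ be obtained from $\chi^i$ by replacing each negative entry on a transshipment arc with the same positive amount on the opposite arc. Net inflows are unchanged, and $\bar\chi^i$ is nonnegative off the disposal arcs. By property 1 and Assumption 1(c),

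$$
\sum_iC(\bar\chi^i)\le C\big((\hat g'-\hat g)_+\big)+\kappa\,C\big((\hat g'-\hat g)_-\big)\le C(\hat g')+\kappa\,C(\hat g).\tag{8}
$$

**Batch rules.** Fix an ordering of the stores, and put $F(m)=Q(b+\sum_{i\le m}a_i\mathbf e_i)$. Let $0\le m_0\le m_1\le\cdots$ be integers that eventually equal $N$. Apply the preceding step repeatedly to obtain optimal flows $\hat g^{(j)}$ of cost $F(m_j)$ with

$$
\hat g^{(j)}-\hat g^{(j-1)}=\sum_{m_{j-1}<i\le m_j}\chi^i .
$$

Define

$$
g(\xi)=\hat g^{(0)}+\sum_{i\le m_0}(1-\xi_i)a_i\mathbf e_{(i,0)}+\sum_{m_0<i\le m_1}\xi_i\chi^i+\sum_{i>m_1}\xi_i\bar\chi^i.\tag{9}
$$

This map has the required net inflows. Off the disposal arcs, property 1 gives $g(\xi)\ge\min\{\hat g^{(0)},\hat g^{(1)}\}\ge0$. On the disposal arcs, property 3 gives $g(\xi)\ge\hat g^{(0)}+\sum_{i>m_0}\chi^i$, which is the last optimal flow and hence nonnegative. Therefore $g\in\mathcal G$.

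The cost of (9) is nondecreasing in $\xi$. Let $\mathbf 1_m$ be the indicator of the first $m$ stores. If $m\le m_K$, then (8) gives

$$
C(g(\mathbf 1_m))\le F(m_K)+\theta\sum_{1\le j<K}F(m_j).\tag{10}
$$

**The schedule.** Put $\omega=e^{1/\beta}$. Strict convexity of the exponential, together with $\beta\lambda>\theta$, gives

$$
\beta\lambda=e^\lambda+\kappa>\theta e^{\lambda/\theta}>\theta\omega.\tag{11}
$$

Define

$$
s(t)=\frac{e^{\lambda t}+\theta e^{(1-t)/\beta}}{1+\theta\omega}\quad(0\le t\le1),\qquad s(t)=s(1)e^{\lambda(t-1)}\quad(t\ge1).
$$

The function $s$ is convex on $[0,1]$, and $s'(0)>0$ by (11). It therefore increases strictly from $s(0)=1$ to infinity. Using $\beta\lambda+1=e^\lambda+\theta$, we find

$$
\beta s'(t)=\begin{cases}s(t+1)-s(t),&0<t<1,\\ s(t+1)+\kappa s(t),&t>1.\end{cases}\tag{12}
$$

Since $(e^\lambda-1)/\lambda=\beta-\theta/\lambda$, direct integration gives $\int_0^1s=A$. In particular $A>1$, while $A<\beta$ is clear from (4). It follows that

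$$
\int_t^{t+1}s+\theta\int_1^{\max\{t,1\}}s=A+\beta\,(s(t)-1),\qquad t\ge0,\tag{13}
$$

because the two sides agree at $0$ and have the same derivative by (12).

**Randomization.** Fix $v>\phi^{\rm ex}(x,k,\hat z)\ge0$, and put $T_m=v+k\sum_{i\le m}a_i$. Then $F(m)\le T_m$. Draw $U$ uniformly from $[0,1)$ and set

$$
m_j=\max\{m\in\{0,\dots,N\}:\ T_m\le v\,s(U+j)\}.
$$

Only finitely many sequences $(m_j)$ occur. Fix one rule (9) for each.

Given $m$, define $t$ by $v\,s(t)=T_m$, and let $K$ be the least $j\ge0$ with $U+j\ge t$. Then $m\le m_K$, and $U+K$ is uniform on $[t,t+1)$. Also,

$$
\mathbb E\sum_{1\le j<K}s(U+j)=\int_1^{\max\{t,1\}}s .
$$

Since $F(m_j)\le v\,s(U+j)$, (10) and (13) yield

$$
\mathbb E\,C(g(\mathbf 1_m))\le Av+\beta(T_m-v)=Av+\beta k\,a^\top\mathbf 1_m.\tag{14}
$$

Now take any $p\in[0,1]^N$ and order the stores so that $p_1\ge\dots\ge p_N$. Then $p$ is a convex combination of $\mathbf 1_0,\dots,\mathbf 1_N$. By (14), some $g\in\mathcal G$ satisfies $C(g(p))-\beta k\,a^\top p\le Av$.

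The objective in (7) is affine in each argument, $\mathcal G$ is convex, and the cube is compact and convex. The minimax theorem therefore gives $\phi^{\rm sep}(x,\beta k,\hat z)\le Av$. Letting $v\downarrow\phi^{\rm ex}$ proves (ii). Since $A>1$ and $c^\top x\ge0$, averaging over the sample gives

$$
H^{\rm sep}(x,\beta k)\le A\,H^{\rm ex}(x,k),\tag{15}
$$

which proves (iii). ∎

For the expansion quoted after Theorem 1, note that $\lambda=\theta/\beta+\theta/\beta^2+O(\beta^{-3})$. Hence $s(t)=1+\theta t^2/(2\beta^2)+O(\beta^{-3})$ uniformly on $[0,1]$. Integrating gives the expansion of $A$.

### A.4 Proof of Theorem 1: Necessity

**Star networks.** Fix $m\ge1$ and $\delta>0$, and put $\rho_i=1+(i-1)\delta$ for $i\le m+1$. The stores are a hub $\mathsf h$ and leaves $1,\dots,m$, with costs

$$
d_{i\mathsf h}=\rho_i,\quad d_{\mathsf hi}=\kappa\rho_i,\quad d_{ij}=\rho_i+\kappa\rho_j,\quad l_{\mathsf h}=\rho_{m+1},\quad l_i=\rho_{m+1}+\kappa\rho_i .
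$$

These satisfy Assumption 1(c). Let $\mathcal Z=[0,1]^{m+1}$, take the single sample $\hat z=\mathbf e_{\mathsf h}$, and let $x^\circ$ place one unit at each leaf and none at the hub. Then

$$
\phi^{\rm ex}(x^\circ,\delta,\hat z)\le1.\tag{16}
$$

Indeed, $\|z-\hat z\|_1$ is affine on the cube and $Q$ is convex, so it suffices to check the vertices. If $z_{\mathsf h}=0$, the cost is zero. If $z_{\mathsf h}=1$ and $t$ leaves have demand, the hub can be served at cost at most $\rho_{t+1}=1+t\delta$.

**Lemma 2** (Dual certificate). *Let $p\in[0,1]^m$, $W_1,\dots,W_m\ge0=W_{m+1}$, and $0\le\Gamma\le\rho_{m+1}$. Suppose that for all $j\le m$ and $i\le m+1$,*

$$
\text{(a)}\ \ W_j\le W_i+p_j(\rho_i+\kappa\rho_j),\qquad\text{(b)}\ \ \Gamma\le W_i+p_j\rho_i+(1-p_j)\rho_j .
$$

*Then $\phi^{\rm sep}(x,k,\hat z)\ge\Gamma(1-x_{\mathsf h})-k\sum_jp_j$ for all $x\in[0,1]^{m+1}$ and $k\ge0$.*

*Proof.* Replacing each $W_i$ by $\min\{W_i,\Gamma\}$ preserves the hypotheses, so assume $W_i\le\Gamma$. By (b) with $i=j$, and by $\Gamma\le\rho_{m+1}$,

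$$
\Gamma\le W_i+\rho_i\qquad(i\le m+1).\tag{17}
$$

For a node vector $\pi$ that vanishes at the root, let $\nabla_e\pi$ be its value at the head of $e$ minus its value at the tail. Call $\pi$ a *$t$-price* if $\nabla_e\pi\le tC_e$ for all arcs. On the star, it suffices that $0\le\pi_{\mathsf h}\le t\rho_{m+1}$ and

$$
\pi_i\in\mathcal I_i(\pi_{\mathsf h},t):=\big[(\pi_{\mathsf h}-t\rho_i)_+,\ \pi_{\mathsf h}+t\kappa\rho_i\big]\qquad(i\le m).
$$

Set $\pi_{\mathsf h}=\Gamma$ and $\pi_i=W_i$. For each leaf $j$ we construct a splitting $\pi=\mu^j+\nu^j$ into a $p_j$-price and a $(1-p_j)$-price, with $\mu^j_j=W_j$. Let

$$
M=\min\Big\{\Gamma,\ \min_{i\le m+1}(W_i+p_j\rho_i)\Big\}.
$$

By (17), $p_j\Gamma\le M\le\min\{\Gamma,p_j\rho_{m+1}\}$. Hence $\mu^j_{\mathsf h}=M$ and $\nu^j_{\mathsf h}=\Gamma-M$ are admissible hub values.

At a leaf $i$ we need $W_i\in\mathcal I_i(M,p_j)+\mathcal I_i(\Gamma-M,1-p_j)$. The right endpoint of this sum is $\Gamma+\kappa\rho_i\ge W_i$. Its left endpoint is the largest of

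$$
0,\qquad M-p_j\rho_i,\qquad\Gamma-M-(1-p_j)\rho_i,\qquad\Gamma-\rho_i .
$$

The second is at most $W_i$ by the definition of $M$. The third is at most $(1-p_j)(\Gamma-\rho_i)$, so (17) bounds both it and the fourth by $W_i$. At the leaf $j$ itself, (a) and $W_j\le\Gamma$ give $W_j\in\mathcal I_j(M,p_j)$, and (b) gives $0\in\mathcal I_j(\Gamma-M,1-p_j)$. The splitting therefore exists.

Put $R_e=C_e-\nabla_e\pi$ and $R^j_e=p_jC_e-\nabla_e\mu^j$. The splitting shows that $0\le R^j_e\le R_e$. Take $g\in\mathcal G$ and fix $\xi_{\mathsf h}=0$. Since $g_e(\xi)\ge0$ on the cube,

$$
R_eg^0_e+\sum_{j\le m}R^j_eg^j_e\ge0 .
$$

Sum over the arcs, and use that $g^0$ has net inflow $\hat z-x$ and $g^j$ has net inflow $\mathbf e_j$. This gives

$$
C(g(p))\ge\pi^\top(\hat z-x)+\sum_j\mu^j_j=\Gamma(1-x_{\mathsf h})+\sum_jW_j(1-x_j)\ge\Gamma(1-x_{\mathsf h}).
$$

The claim follows from (7). ∎

*Proof of necessity.* Suppose that (i) fails. We will find a star and a certificate with

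$$
\Gamma-\beta\delta\sum_jp_j>\alpha.\tag{18}
$$

By (16) and Lemma 2, this refutes (ii). It also refutes (iii): with $c=0$, $\bar x=x^\circ$ and $\tau=1$, we have $k^{\rm ex}_\tau\le\delta$ and $k^{\rm sep}_{\alpha\tau}>\beta\delta$.

**Case $\beta<\gamma$.** Take $\delta=1$, so that $\rho_i=i$, and set

$$
p_j=\frac1j,\qquad W_i=\gamma\ln\frac{m+1}i,\qquad\Gamma=\Gamma_m:=\gamma\ln(m+1)-2\kappa-1.\tag{19}
$$

The inequality $\gamma\ln t\le t+\kappa$ holds for all $t>0$. At $t=i/j$ it gives (a). Using (a), and then $t=j$,

$$
W_i+i/j+j-1\ge W_j-\kappa+j-1\ge\Gamma_m,
$$

which is (b). For large $m$ we have $0\le\Gamma_m\le m+1$. Since $\Gamma_m-\beta\sum_{j\le m}1/j\to\infty$, (18) holds for large $m$.

**Case $\beta>\gamma$ and $\alpha<A(\beta)$.** We build a continuous certificate from the schedule $s$ and then discretize it.

*Step 1: the weights.* Let

$$
q=\frac{\theta(\beta\lambda+1)}{\beta\lambda(1+\theta\omega)},
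$$

and define a continuous function $\psi$ by

$$
\psi(t)=1-qe^{t/\beta}\quad(0\le t\le1),\qquad\beta\psi'(t)=-\kappa\psi(t)-\psi(t-1)\quad(t>1).
$$

Set $\psi(t)=\psi(0)$ for $t<0$. By (11), $q\omega<1$, so $0<\psi<1$ on $[0,1]$. Moreover,

$$
\theta\psi(1)+\psi(0)=1-\frac{\theta}{\beta\lambda}<1.\tag{20}
$$

We claim that

$$
\beta\psi(t)=\int_{t-1}^te^{\lambda(\sigma+1-t)}\psi(\sigma)\,d\sigma\qquad(t\ge1).\tag{21}
$$

Let $D(t)$ be the left side minus the right side. Differentiation gives $D'=-\lambda D$. Also,

$$
D(1)=\beta(1-q\omega)-\frac{e^\lambda-1}\lambda+q\beta\,\frac{e^\lambda\omega-1}{\beta\lambda+1}=\frac\theta\lambda-q\beta\,\frac{1+\theta\omega}{\beta\lambda+1}=0 .
$$

This proves (21). Consequently $\psi$ has no first zero, so it is positive and nonincreasing.

Because $\beta>\gamma$, the convex function $\sigma\mapsto e^\sigma+\kappa-\beta\sigma$ takes negative values. Its derivative at its first zero $\lambda$ is therefore negative, that is, $e^\lambda<\beta$. By (21), the function $\Psi(t)=e^{\lambda t}\psi(t)$ satisfies $\Psi(t)=(e^\lambda/\beta)\int_{t-1}^t\Psi$. Its maxima on successive unit intervals thus decay geometrically, and

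$$
S:=\int_0^\infty\psi(t)s'(t)\,dt<\infty .
$$

*Step 2: condition (b).* For $t\ge0$, put $W(t)=\int_t^\infty\psi(\sigma-1)s'(\sigma)\,d\sigma$, which is finite and decreases to $0$. The function $\sigma\mapsto W(\sigma)+\psi(t)s(\sigma)$ has derivative $(\psi(t)-\psi(\sigma-1))s'(\sigma)$. Its minimum over $\sigma\ge0$ is therefore

$$
M(t)=W(t+1)+\psi(t)s(t+1).
$$

Let $G(t)=M(t)+(1-\psi(t))s(t)$. Then

$$
G'(t)=(1-\psi(t))s'(t)+(s(t+1)-s(t))\psi'(t).
$$

On $(0,1)$ this vanishes, by (12) and $\beta\psi'=\psi-1$. For $t>1$, we have $s(t+1)-s(t)\le\beta s'(t)$ and $\psi'\le0$, so (20) gives

$$
G'(t)\ge s'(t)\,[1-\theta\psi(t)-\psi(t-1)]\ge0 .
$$

Writing $G_0=G(0)$, we conclude that

$$
G_0\le M(t)+(1-\psi(t))s(t)\quad(t\ge0),\qquad\text{with equality on }[0,1].\tag{22}
$$

*Step 3: condition (a).* We show that

$$
W(t)\le M(t)+\kappa\psi(t)s(t)\qquad(t\ge0).\tag{23}
$$

For $t>1$, (21) and (12) give

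$$
W(t)-W(t+1)=\beta\psi(t)s'(t)=\psi(t)\,[s(t+1)+\kappa s(t)].\tag{24}
$$

Thus (23) is an equality for $t>1$, and by continuity at $t=1$. For $t\le1$, use (22), this equality at $1$, and (20):

$$
\begin{aligned}
M(t)+\kappa\psi(t)s(t)&=G_0-(1-\theta\psi(t))s(t)\ \ge\ G_0-(1-\theta\psi(1))s(t)\\
&=W(1)+(1-\theta\psi(1))(s(1)-s(t))\\
&\ge W(1)+\psi(0)(s(1)-s(t))=W(t).
\end{aligned}
$$

*Step 4: the value.* For $t\in(0,1)$, equations (22), (12) and (24) give

$$
G_0=s(t)+\beta\psi(t)s'(t)+W(t+1)=s(t)+\beta\sum_{j\ge0}\psi(t+j)s'(t+j).
$$

Integrating over $t$ yields $G_0=A(\beta)+\beta S$.

*Step 5: discretization.* Put $t_i=s^{-1}(\rho_i)$ and

$$
p_j=\psi(t_j),\qquad W_i=W(t_i)-W(t_{m+1}),\qquad\Gamma=G_0-W(t_{m+1}).
$$

Since $M(t_j)\le W(t_i)+p_j\rho_i$, conditions (a) and (b) follow from (23) and (22). For fixed $\delta$ and large $m$, we have $0\le\Gamma\le\rho_{m+1}$. The function $\psi\circ s^{-1}$ is nonincreasing, is at most $1$, and has integral $S$ over $[1,\infty)$. Hence $\delta\sum_jp_j\le\delta+S$, and

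$$
\Gamma-\beta\delta\sum_jp_j\ge A(\beta)-\beta\delta-W(t_{m+1}).
$$

Choosing $\delta$ small and then $m$ large gives (18).

**Case $\beta=\gamma$ and $\alpha<A(\gamma)$.** By continuity of $A$, we have $\alpha<A(\beta')$ for some $\beta'>\gamma$. A certificate that satisfies (18) for $\beta'$ also satisfies it for $\beta$. ∎

### A.5 Proof of Theorem 2

*Proof.* Let $(x,k)$ attain $V^{\rm ex}(r)$. By (15),

$$
V^{\rm sep}(r)\le\beta kr+A(\beta)H^{\rm ex}(x,k)=\beta V^{\rm ex}(r)-(\beta-A(\beta))H^{\rm ex}(x,k).
$$

Since $A(\beta)<\beta$ and $H^{\rm ex}(x,k)\ge V^{\rm ex}(0)\ge0$, both upper bounds follow.

For sharpness, use the star and certificate (19) with $m$ large. Take $\mathcal X=[0,1]^{m+1}$ and $r=\sum_{j\le m}1/j$. Let $c_{\mathsf h}=\Gamma_m-1$ and $c_i=0$ at the leaves. By (16), $V^{\rm ex}(r)\le1+r$.

By Lemma 2, the separable DRO objective is at least

$$
(\Gamma_m-1)x_{\mathsf h}+\Gamma_m(1-x_{\mathsf h})=\Gamma_m-x_{\mathsf h}.
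$$

The choice $(x,k)=(\mathbf 1,0)$ attains $\Gamma_m-1$. Every optimizer therefore has $\hat x_{\mathsf h}=1$ and $c^\top\hat x=\Gamma_m-1$. Finally, $(\Gamma_m-1)/(1+r)\to\gamma$. ∎

### A.6 Proof of Corollary 1

*Proof.* By definition, $f(x,z)\le c^\top x+\phi^{\rm ex}(x,k,\hat z)+k\|z-\hat z\|_1$. Integrate against an optimal coupling of $\hat z\sim P^*$ and $z\sim\tilde P$. For $k\le L$ this gives

$$
\mathbb E_{\tilde P}[f(x,z)]\le H^{\rm sep}(x,k)+k\,d_W(P^*,\tilde P)+\Delta_n.\tag{25}
$$

For RS, Theorem 1 and Lemma 1 bound the optimal $k$ by $\min\{L,\beta k^{\rm ex}_{\tau_\epsilon}\}$. Taking $(x^*,L)$ in the definition of $\Delta_n$ gives $V^{\rm ex}(0)\le J^*+\Delta_n$. Hence $H^{\rm sep}\le A\tau_\epsilon\le A(J^*+\epsilon+\Delta_n)$ at the optimizer. Substitute these bounds into (25).

For DRO, Lemma 1 lets us take the optimal $k$ to be at most $L$. The right side of (25) is then at most $V^{\rm sep}(r)+L(d_W(P^*,\tilde P)-r)_++\Delta_n$. Let $k^*\le L$ attain (3) for $x^*$ and $P^*$, and put $H^*=c^\top x^*+\mathbb E_{P^*}[\phi^{\rm ex}(x^*,k^*,\hat z)]$. Then $H^*\ge J^*$ and $H^*+k^*r=J^*+\Lambda_r$. By (15) and $A<\beta$,

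$$
V^{\rm sep}(r)\le A(H^*+\Delta_n)+\beta k^*r\le AJ^*+\beta\Lambda_r+A\Delta_n .
$$

Subtracting $\tilde J$ completes both bounds. ∎

## B Supplementary Theoretical Results

### B.1 A Matching Upper Bound for Lifted Affine Recourse

**Proposition 2.** *Under Assumption 1, $\phi^{\rm aff}(x,\kappa\gamma Nk,\hat z)\le\gamma\,\phi^{\rm ex}(x,k,\hat z)$. Consequently, $V^{\rm aff}(r)\le\kappa\gamma N\,V^{\rm ex}(r)$ and $k^{\rm aff}_{\gamma\tau}\le\kappa\gamma N\,k^{\rm ex}_\tau$.*

*Proof.* Let $\mathcal G_+\subseteq\mathcal G$ be the polyhedron of rules whose slopes $g^i$ are nonpositive on disposal arcs and nonnegative elsewhere. Using $\bar\chi^i$ for all $i>m_0$ in (9) gives a rule in $\mathcal G_+$. It satisfies (10) with the sum starting at $j=0$.

Repeat the randomization of A.3 with $\beta=\gamma$ and the schedule $s(t)=e^{\lambda t}$. The expected cost at $\mathbf 1_m$ is at most

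$$
\frac v\lambda\big[(e^\lambda-1)e^{\lambda t}+\theta(e^{\lambda t}-1)\big]\le\gamma T_m .
$$

The minimax argument then gives $g\in\mathcal G_+$ with

$$
C(g^0)+\sum_i\big(C(g^i)-\gamma ka_i\big)_+\le\gamma\phi^{\rm ex}.
$$

We may set $g^i=0$ when $a_i=0$, and we omit these indices below.

Let $\zeta^i$ be the circulation obtained by adding to $(g^i)_+$ its reversal, in which emergency arcs reverse to disposal arcs. Then $C(\zeta^i)\le\theta C(g^i)$. Let $t_i$ be the largest number in $[0,1]$ with $t_iC(g^i)\le\gamma ka_i$. With $\eta_i=z_i-\hat z_i$ and $\xi_i=1-t_i+t_i\eta_i/a_i\le1$, consider the lifted affine rule

$$
g^0+\sum_i\xi_ig^i+\sum_i\frac{t_i(u-\eta_i)}{2a_i}\,\zeta^i .
$$

It meets demand because $a_i\xi_i\ge\eta_i$. On disposal arcs it is at least $g(\mathbf 1)\ge0$. Elsewhere it is nonnegative, because $\zeta^i\ge g^i\ge0$, $u\ge|\eta_i|$, and

$$
\xi_i+\frac{t_i(u-\eta_i)}{2a_i}=1-t_i+\frac{t_i(u+\eta_i)}{2a_i}\ge0 .
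$$

Its cost is at most

$$
C(g^0)+\sum_i(1-t_i)C(g^i)+\sum_i\frac{t_iC(g^i)}{a_i}\Big[\frac{u+\eta_i}2+\kappa\,\frac{u-\eta_i}2\Big]\le\gamma\phi^{\rm ex}+\kappa\gamma Nk\,u .
$$

This proves the first claim. The other two follow from (2). ∎

### B.2 Euclidean Type-2 Shifts

**Remark 1.** The implication (i) ⇒ (ii) of Theorem 1 also holds when $\|z-\hat z\|_1$ is replaced by $\|z-\hat z\|_2^2$ in the definitions of $\phi^{\rm ex}$ and $\phi^{\rm sep}$.

To see this, divide each interval $[\hat z_i,\bar z_i]$ into equal cells. Give each cell its own coordinate $\xi$, and a weight equal to the increment of $(z_i-\hat z_i)^2$ across it. These increments increase along each interval. Raising demand by the lengths of any set of cells therefore gives a recourse cost of at most $\phi^{\rm ex}$ plus $k$ times their total weight.

Run A.3 with cells in place of stores. Use cumulative weights in $T_m$, and split each $\chi^i$ equally among the cells of store $i$ in its batch. Finally, set each $\xi$ to the fraction of its cell lying below $z_i$. The resulting separable rule costs at most $A(\beta)\phi^{\rm ex}$ plus $\beta k$ times the piecewise linear interpolant of $\sum_i(z_i-\hat z_i)_+^2$. The interpolants converge uniformly as the mesh shrinks, which proves the claim.
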